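\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\paragraph}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\rec}{\textsf{REC}}
\newcommand{\recs}{\textsf{REC}$^\ast$}
\newcommand{\Lc}{L_{\mathrm c}}
\newcommand{\Lt}{\widetilde L}
\newcommand{\lt}{\widetilde\lambda}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbf E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{Spectral approximation by random edge contraction:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does contracting a random matching preserve the bottom of a graph's spectrum? The main theorem of Loukas and Vandergheynst (2018) answers by bounding the energy that their contraction algorithm adds to an eigenvector. We show that the theorem is false as printed, already for unweighted trees, and that it becomes true with all of its original constants once one instruction of the algorithm is moved. The proof then takes a few lines: contracted edges are orthogonal with respect to a shifted Laplacian, and an edge is contracted exactly when it is drawn first in its neighborhood. The same lines cover the unmodified algorithm, with a dependence on the number of iterations that is optimal up to a constant. We also give short proofs of the resulting eigenvalue, eigenspace and clustering guarantees, restoring a missing term in the eigenspace bound.
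\end{abstract}

\section{Introduction}

Merging the endpoints of a matching is a standard way to shrink a graph. It underlies multilevel methods for partitioning and clustering~\cite{karypis,dhillon}, and its effect on the Laplacian quadratic form is a recurring concern in algebraic multigrid~\cite{brannick,livne}.

Loukas and Vandergheynst~\cite{lv} studied what this operation does to the spectrum. Their main result, Theorem~3.1,\footnote{All references to~\cite{lv} use the statements and numbering of the arXiv version of February 2018.} asserts that a randomized edge contraction algorithm, \rec, is likely to preserve the energy of each low eigenvector. From this property, which they call restricted spectral similarity (RSS), they derive bounds for eigenvalues, eigenspaces and spectral clustering.

Later work changed the notion of approximation. Loukas~\cite{loukas} used a stronger, subspace version of RSS to handle several levels of coarsening, and Jin, Loukas and JaJa~\cite{jin} worked with distances between spectra. The survey~\cite{tremblay} reviews the application to clustering. We know of no proof of the theorem on \rec\ other than the original one, and of no earlier correction.

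This paper gives a shorter proof, with one unavoidable qualification: \emph{the printed statement is false for the printed algorithm}. The original analysis lets an edge block its neighbors even after it has been discarded, and \rec\ does not behave in this way. One can repair either the algorithm or the bound, and a single argument does both.
\begin{itemize}
\item If every drawn edge blocks its neighbors, then the conclusion of~\cite[Theorem~3.1]{lv} holds under the original hypothesis and with the original constants, for every graph, potential and number of iterations.
\item If \rec\ is left unchanged, then the conclusion holds with the factor $c_2(1-\exp(-c_1T/N))$ replaced by $c_1T/N$. A family of trees shows that this linear growth is necessary.
\end{itemize}

From~\cite{lv} we keep the plan of writing the added energy as a nonnegative sum over contracted edges and applying Markov's inequality. There, the sum is assembled from three coordinate computations. Here, it is the diagonal of one quadratic form. The second half of the original proof (a survival recursion, product and logarithm estimates, and a monotonicity argument) is replaced by a one-line probability. The rule that permits this is not new. It is the local minimum rule for independent sets of Luby~\cite{luby} and Boppana, in the weighted form of Emek et al.~\cite{emek}; see~\cite[Lemma~2]{boppana}. No result of these papers is assumed below.

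\paragraph{Paper organization.} Section~\ref{sec:coarsening} fixes notation. Section~\ref{sec:algorithm} contains the main theorem and the counterexample. Sections~\ref{sec:spectrum} and~\ref{sec:clustering} treat the spectrum and clustering, and Section~\ref{sec:discussion} discusses limitations. Proofs are collected in the appendix. That of the main theorem consists of Property~\ref{prop:shift} and Appendix~\ref{app:main}.

\section{Graph coarsening}
\label{sec:coarsening}

Let $G=(\mathcal V,\cE)$ have $N$ vertices, $M\geq1$ edges, weights $w_e>0$ and weighted degrees $d_i$. For an edge $e=ij$, let $b_e$ be the vector with entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. The Laplacian
\[
L=\sum_{e\in\cE}w_e\,b_eb_e^\top
\]
has eigenvalues $0=\lambda_1\leq\dots\leq\lambda_N$ and orthonormal eigenvectors $x_1,\dots,x_N$.

\subsection{What does a contraction do?}

A coarsening partitions $\mathcal V$ into $n$ classes. The rows of the $n\times N$ matrix $C$ are the indicator vectors of the classes, scaled to unit length. Thus $CC^\top=I$, and $\Pi=C^\top C$ is the orthogonal projection that averages a vector over each class. We write
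\[
\Lc=CLC^\top,\qquad \Lt=\Pi L\Pi=C^\top\Lc C,\qquad \Pi^\bot=I-\Pi .
\]
To contract a matching $F$ is to take its edges as classes and leave all other vertices as singletons.

\begin{property}
\label{prop:shift}
If a matching $F$ is contracted and $x$ is a unit vector with $Lx=\lambda x$, then
\[
x^\top\Lt x-\lambda=y^\top(L-2\lambda I)\,y,
\qquad\text{where}\qquad
y=\Pi^\bot x=\frac12\sum_{e\in F}(b_e^\top x)\,b_e .
\]
\end{property}
\begin{proof}
Subtracting the average on each pair gives the formula for $y$. Expand $(x-y)^\top L(x-y)$ and use $x^\top Ly=\lambda x^\top y=\lambda y^\top y$.
\end{proof}

\subsection{Restricted spectral similarity}

\begin{definition}[\cite{lv}]
A coarsening has the RSS property with constants $\epsilon_1,\dots,\epsilon_K\geq0$ if $|x_k^\top\Lt x_k-\lambda_k|\leq\epsilon_k\lambda_k$ for all $k\leq K$.
\end{definition}

By Property~\ref{prop:shift}, the $k$-th constant is governed by the form $L-2\lambda_kI$ on the incidence vectors of the contracted edges.

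\section{Two randomized edge contraction algorithms}
\label{sec:algorithm}

Following the definition displayed in~\cite[Section~3]{lv}, the \emph{neighborhood} $\cN_e$ consists of the edges having an endpoint equal or adjacent to an endpoint of $e$. In particular $e\in\cN_e$, and $f\in\cN_e$ if and only if $e\in\cN_f$. A narrower reading is treated in Section~\ref{sec:narrow}.

Fix a positive potential $\phi$ on the edges and a number of iterations $T$. Initially every edge is a candidate. Each iteration independently draws an edge $e\in\cE$ with probability $p_e=\phi_e/\sum_f\phi_f$ and processes it as follows.
\begin{center}
\begin{tabular}{ll}
\rec: & If $e$ is a candidate, contract it and remove $\cN_e$ from the candidates.\\[1mm]
\recs: & If $e$ is a candidate, contract it. In either case, remove $\cN_e$ from the candidates.
\end{tabular}
\end{center}
The first rule is Algorithm~1 of~\cite{lv}, with a failed iteration represented by the draw of a non-candidate.\footnote{The update of $p_{\mathrm{null}}$ in that pseudocode can count an edge twice. We take $p_{\mathrm{null}}$ to be the total probability of the non-candidates, the only value for which the sampling step is a probability distribution.} The second moves the removal outside the conditional. Under either rule, distinct contracted edges have no equal or adjacent endpoints. Under \recs, an edge $e$ is contracted exactly when the earliest draw that lands in $\cN_e$ is $e$ itself.

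\subsection{Analysis of the two rules}

Set
\[
P_e=\sum_{f\in\cN_e}p_f,\qquad W_e=\sum_{f\in\cN_e}w_f,\qquad
\chi_e=\frac{p_e}{P_e},\qquad P=\max_eP_e,\qquad \tau=TP .
\]
The constants of~\cite{lv} are $c_1=NP$ and $c_2=P/(1-\exp(-P))$, so that $\tau=c_1T/N$.

\begin{theorem}
\label{thm:main}
Suppose that
\begin{equation}
\lambda_k\leq\frac12\min_{e=ij\in\cE}\Big\{\frac{d_i+d_j}{2}+w_e\Big\}.
\label{eq:hyp}
\end{equation}
For every $\epsilon>0$, we have $\lambda_k\leq x_k^\top\Lt x_k\leq(1+\epsilon)\lambda_k$ with probability at least
\[
1-\frac{\sigma B_k}{4\epsilon},
\qquad\text{where}\qquad
B_k=\max_{e\in\cE}\ \chi_e\Big(\frac{W_e}{w_e}+3-\frac{4\lambda_k}{w_e}\Big),
\]
and where $\sigma=1-(1-P)^T$ for \recs\ and $\sigma=\tau$ for \rec.
\end{theorem}

The statement printed in~\cite[Theorem~3.1]{lv} is this one, for \rec, with $\sigma=c_2(1-\exp(-\tau))$. Since
\[
1-(1-P)^T=P\sum_{t=0}^{T-1}(1-P)^t\leq P\sum_{t=0}^{T-1}\exp(-Pt)=c_2\big(1-\exp(-\tau)\big),
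\]
the rule \recs\ achieves the printed bound in full. For \rec, our bound on the failure probability exceeds the printed one by a factor of at most $\tau/(1-\exp(-\tau))\leq1+\tau$.

\paragraph{The reduction ratio.} The modified rule also keeps the guarantee of~\cite{lv} on $r=\E[(N-n)/N]$. It contracts $e$ at iteration $t+1$ with probability $p_e(1-P_e)^t$, so
\begin{equation}
rc_1=P\sum_{e\in\cE}p_e\sum_{t=0}^{T-1}(1-P_e)^t\geq1-(1-P)^T\geq1-\exp(-\tau).
\label{eq:ratio}
\end{equation}
In particular, $\sigma\leq rc_1$ for \recs.

\subsection{The heavy-edge potential on trees}

The choice $\phi=w$ gives $\chi_e=w_e/W_e$ and hence $B_k\leq4$. As $c_2<2$, the printed theorem would bound the failure probability of \rec\ by $2/\epsilon$ on every graph satisfying~\eqref{eq:hyp}. This is not the case.

\begin{theorem}
\label{thm:tree}
For every integer $m\geq9$ there is a tree with unit weights, and an eigenpair $(\lambda_k,x_k)$ satisfying~\eqref{eq:hyp}, with the following property. For $\phi=w$ and $T=5(N-1)$, we have $10m\leq\tau\leq25m$, and the output of \rec\ satisfies
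\[
x_k^\top\Lt x_k>\Big(1+\frac m8\Big)\lambda_k
\]
with probability greater than $1/100$.
\end{theorem}

The printed theorem allows probability at most $16/m$, so it fails for $m\geq1600$. Moreover, any factor $\sigma$ that is valid for \rec\ on these trees must satisfy $\sigma>m/800\geq\tau/20000$. The factor $\tau$ in Theorem~\ref{thm:main} therefore cannot be replaced by one that is $o(\tau)$ as $\tau\to\infty$.

The faulty step is in~\cite[Lemma~A.2]{lv}, where the probability that $e$ remains a candidate is multiplied by $\prod_{f\in\cN_e}(1-p_f)$ at each iteration. Under \rec, the neighbors of $e$ can be discarded while $e$ survives, and from then on they cannot eliminate it.

\subsection{Ordinary matchings}
\label{sec:narrow}

Some computations in~\cite{lv} use $W_e=d_i+d_j-w_e$. This corresponds to \emph{narrow} neighborhoods, in which $\cN_e$ contains only the edges sharing an endpoint with $e$. The printed theorem fails under this reading too, since our proof of Theorem~\ref{thm:tree} covers both.

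With narrow neighborhoods, even the inequality $\lambda_k\leq x_k^\top\Lt x_k$ is lost. Take the $4$-cycle with weights $1,\frac14,1,\frac14$. Its eigenvalue $\lambda_2=\frac12$ satisfies~\eqref{eq:hyp}, and $x_2$ equals $\frac12$ on one heavy edge and $-\frac12$ on the other. For $T\geq2$, either rule contracts both light edges with positive probability, and then $\Pi x_2=0$. The two-sided RSS property does survive.

\begin{theorem}
\label{thm:narrow}
Run either rule with narrow neighborhoods, and compute $\chi_e$ and $\sigma$ from them. If~\eqref{eq:hyp} holds and $\epsilon>0$, then $|x_k^\top\Lt x_k-\lambda_k|\leq\epsilon\lambda_k$ with probability at least
\[
1-\frac{\sigma}{4\epsilon}\max_{e=ij\in\cE}\ \chi_e\,\frac{2(d_i+d_j)-4\lambda_k}{w_e}.
\]
\end{theorem}

\section{The spectrum after coarsening}
\label{sec:spectrum}

From now on $G$ is connected, so that $\Pi x_1=x_1$. In this section the coarsening is arbitrary. Let $\lt_1\leq\dots\leq\lt_n$ be the eigenvalues of $\Lc$, and let $u_j=C^\top\widetilde x_j$ be the lifts of its orthonormal eigenvectors.

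\subsection{Basic facts}

The map $C^\top$ is an isometry. Hence $\lt_k$ is given by the Courant--Fischer formula for $\lambda_k$ with the minimum restricted to subspaces of the range of $\Pi$, and so $\lambda_k\leq\lt_k$. The $u_j$ form an orthonormal basis of that range. With $\theta_{ij}=(x_i^\top u_j)^2$, this gives
\begin{equation}
\sum_j\theta_{ij}=1-\|\Pi^\bot x_i\|^2,
\qquad
\sum_j\lt_j\theta_{ij}=x_i^\top\Lt x_i .
\label{eq:moments}
\end{equation}

\subsection{From RSS to eigenvalues and eigenspaces}

Discarding the terms $j<k$ in the second identity, with $i=k$, proves the following.

\begin{theorem}
\label{thm:values}
Under the RSS property, $\lt_k\sum_{j\geq k}\theta_{kj}\leq(1+\epsilon_k)\lambda_k$ for all $k\leq\min\{K,n\}$.
\end{theorem}

Together with $\lambda_k\leq\lt_k$, this gives~\cite[Theorem~4.2]{lv} in full. It also shows that the maximum with $\lt_{k-1}$ appearing there is unnecessary.

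\paragraph{Eigenspaces.} Let $\vartheta_k=k-\sum_{i,j\leq k}\theta_{ij}$ be the sum of the squared sines of the canonical angles between the spans of $x_1,\dots,x_k$ and $u_1,\dots,u_k$. By~\eqref{eq:moments},
\[
\vartheta_k=\alpha_k+\beta_k,\qquad\text{where}\qquad
\alpha_k=\sum_{i\leq k}\sum_{j>k}\theta_{ij},\qquad
\beta_k=\sum_{i\leq k}\|\Pi^\bot x_i\|^2 .
\]

\begin{theorem}
\label{thm:spaces}
Under the RSS property, for $2\leq k\leq\min\{K,n-1\}$ and $0\leq s<\lt_{k+1}$,
\[
\vartheta_k-\beta_k=\alpha_k\leq
\sum_{i=2}^k\frac{(1+\epsilon_i)\lambda_i-\min\{\lambda_i,s\}+s\|\Pi^\bot x_i\|^2}{\lt_{k+1}-s}.
\]
\end{theorem}

The choices $s=\lambda_k$ and $s=\lambda_2$ give exactly the two bounds of~\cite[Theorem~4.3]{lv}. That theorem states them for $\vartheta_k$, which its proof identifies with $\alpha_k$.

The term $\beta_k$ cannot be omitted. Contract the middle edge of the path with weights $1,\frac7{24},1$. Here $\lambda_2=\frac14$ and $x_2=(4,3,-3,-4)^\top/\sqrt{50}$, while $\Lc$ has eigenvalues $0,1,2$ and $u_2=(1,0,0,-1)^\top/\sqrt2$. Thus
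\[
\theta_{22}=\|\Pi x_2\|^2=x_2^\top\Lt x_2=\tfrac{16}{25},
\]
and we may take $\epsilon_2=39/25$. Both bounds equal $48/175$, whereas $\vartheta_2=9/25=63/175$.

\section{Implications for spectral clustering}
\label{sec:clustering}

The corrections leave the qualitative conclusion of~\cite{lv} about clustering intact. Let $X=(x_1,\dots,x_K)$ and $U=(u_1,\dots,u_K)$. For a partition $S$ of $\mathcal V$ into $K$ clusters, let $H_S$ be the projection that averages over each cluster. The $k$-means cost of $S$ on the rows of a matrix $\Psi$ is $\mathcal F(\Psi,S)=\|(I-H_S)\Psi\|_{\mathrm F}^2$. Let $S^\ast$ and $\widetilde S^\ast$ minimize this cost for $X$ and $U$, respectively.

\begin{corollary}
\label{cor:clustering}
Let $2\leq K<N/2$. Suppose that $\lambda_K$ satisfies~\eqref{eq:hyp} and that $\delta_K=\lambda_{K+1}-\lambda_K>0$. In the setting of Theorem~\ref{thm:main} with $\phi=w$,
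\[
\E\Big[\big(\mathcal F(X,\widetilde S^\ast)^{1/2}-\mathcal F(X,S^\ast)^{1/2}\big)^2\Big]
\leq8\,\E[\vartheta_K]
\leq2\sigma\Big(1+\max_e\frac{3w_e+2\lambda_{K+1}}{W_e}\Big)\sum_{k=2}^K\frac{\lambda_k}{\delta_K}.
\]
\end{corollary}

For \recs, inequality~\eqref{eq:ratio} lets us replace $\sigma$ by $rc_1$. As in~\cite[Corollary~5.1]{lv}, the bound is then proportional to the reduction ratio and inversely proportional to the eigengap.

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses only two facts about the random matching: its edges do not interact through $L$, and each edge $e$ is present with probability at most $\sigma\chi_e$. Any sampler with these properties has the same guarantee.

The modification has a cost, as \recs\ need not produce a maximal matching. On a $d$-regular graph with uniform potential and narrow neighborhoods, its reduction ratio tends to $d/(4d-2)$ as $T$ grows, and with the wider neighborhoods it can be of order $1/d$. As in~\cite{lv}, the analysis concerns one level of coarsening and uses only first moments.

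\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $F$ be the set of contracted edges. Write $x=x_k$, $\lambda=\lambda_k$ and, for $e=ij$,
\[
\kappa_e=b_e^\top(L-2\lambda I)\,b_e=d_i+d_j+2w_e-4\lambda .
\]
Hypothesis~\eqref{eq:hyp} says that $\kappa_e\geq0$, and $W_e\geq d_i+d_j-w_e$ gives $\chi_e\kappa_e\leq B_kw_e$.

Distinct $e,f\in F$ have no equal or adjacent endpoints, so $b_e^\top(L-2\lambda I)\,b_f=0$. By Property~\ref{prop:shift},
\begin{equation}
Z:=x^\top\Lt x-\lambda=\frac14\sum_{e\in F}\kappa_e\,(b_e^\top x)^2\geq0 .
\label{eq:excess}
\end{equation}

Next, $\Pr(e\in F)\leq\sigma\chi_e$. Under \recs, some draw lands in $\cN_e$ with probability $1-(1-P_e)^T\leq\sigma$, and the first such draw is $e$ with conditional probability $\chi_e$. Under \rec, the edge $e$ must at least be drawn, which has probability at most $Tp_e\leq\tau\chi_e$. Therefore
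\[
\E[Z]\leq\frac{\sigma B_k}{4}\sum_{e\in\cE}w_e(b_e^\top x)^2=\frac{\sigma B_k}{4}\,\lambda .
\]
If $\lambda=0$, then $Z=0$ almost surely. Otherwise, Markov's inequality gives $\Pr(Z>\epsilon\lambda)\leq\sigma B_k/(4\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
Put $\ell=2$, or $\ell=1$ if neighborhoods are narrow. A \emph{branch} is a path of $\ell$ edges with $m$ leaves attached to its far end. Form a rooted tree $H$ by attaching $m$ branches to a root $h$, and form $G$ by joining the roots of two copies of $H$ by an edge $e_0$.

The neighborhood of a leaf edge is exactly its branch, and $\cN_{e_0}$ consists of $e_0$ and the $2\ell m$ path edges. No neighborhood has more than $4m+1$ edges. Since $T=5M$ and $p_e=1/M$, we get $10m\leq\tau\leq25m$.

\paragraph{The edge $e_0$ is often contracted.} Extend the draws to an infinite sequence. The first edges drawn from the $2m$ branches are independent, and each is uniform in its branch. They are therefore all leaf edges with probability
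\[
(1+\ell/m)^{-2m}\geq\exp(-4).
\]
On this event, the first draw from a branch, if it occurs by time $T$, is contracted and removes the whole branch. No path edge is then contracted, and $e_0$ stays a candidate until it is drawn. It is missed by all $5M$ draws with probability at most $\exp(-5)$. Hence
\[
\Pr(e_0\in F)\geq\exp(-4)-\exp(-5)>1/100 .
\]

\paragraph{An eigenvector has half its energy on $e_0$.} On vectors $(z,-z)$ with opposite values on the two copies, $L$ acts as the Laplacian of $H$ with $2$ added to the diagonal entry of $h$. By the Perron--Frobenius theorem, the least eigenvalue $\lambda$ of this matrix is simple and has a positive eigenvector $z$. By symmetry, $z$ is constant on each level of $H$. Let $x=(z,-z)$, scaled to unit length. Then $\lambda>0$ because $x$ is not constant. A constant test vector on $H$ gives $\lambda\leq4/N\leq1$, so~\eqref{eq:hyp} holds.

Sum the equation $Lx=\lambda x$ over a non-root vertex $v$ of the positive copy and all its descendants. This shows that $x(v)-x(\mathrm{parent}(v))$ is $\lambda$ times the sum of $x$ over that subtree. Likewise, the difference $\Delta=2x(h)$ across $e_0$ is $\lambda$ times the sum of $x$ over the whole copy. Thus $|x|$ increases away from the roots, by at most $\Delta/m$ along a path edge and at most $\Delta/m^2$ along a leaf edge. Consequently $|x|\geq\Delta/2$ everywhere, and
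\[
\lambda=x^\top Lx\leq\Delta^2\Big(1+\frac{2\ell m}{m^2}+\frac{2m^2}{m^4}\Big)\leq2\Delta^2 .
\]

\paragraph{Contracting $e_0$ is expensive.} If $e_0\in F$, then $\Pi x$ vanishes at both roots. Every other class lies within one copy of $H$, so $|\Pi x|\geq\Delta/2$ at all other vertices. The $2m$ edges from the roots to their children give
\[
x^\top\Lt x\geq2m\,\frac{\Delta^2}{4}\geq\frac m4\,\lambda>\Big(1+\frac m8\Big)\lambda .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:narrow}}

\begin{proof}
Keep the notation $x,\lambda,Z$ of Appendix~\ref{app:main}, and put $y=\Pi^\bot x$ and $\Delta_e=b_e^\top x$. Then $2\|y\|^2=\sum_{e\in F}\Delta_e^2$ and
\[
\sum_{e\in F}w_e\Delta_e^2\leq y^\top Ly\leq2\sum_id_i\,y(i)^2=\sum_{e=ij\in F}\frac{d_i+d_j}{2}\,\Delta_e^2 .
\]
Let $a_e=(d_i+d_j)/2-\lambda$. Hypothesis~\eqref{eq:hyp} says that $a_e\geq\lambda-w_e$. Also $a_e\geq w_e-\lambda$, so $a_e\geq0$. Property~\ref{prop:shift} now gives $|Z|\leq\sum_{e\in F}a_e\Delta_e^2$. The bound $\Pr(e\in F)\leq\sigma\chi_e$ holds as before, so $\E|Z|\leq\sigma\lambda\max_e\chi_ea_e/w_e$. Markov's inequality completes the proof.
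\end{proof}

\subsection{Proof of Theorem~\ref{thm:spaces}}

\begin{proof}
We use the shift familiar from the proof of Ky Fan's trace principle~\cite{fan}. The numbers $\mu_j=\sum_{i\leq k}\theta_{ij}$ lie in $[0,1]$ and sum to $k-\beta_k$. By RSS, \eqref{eq:moments} and $\lt_j\geq\lambda_j$,
\[
\sum_{i\leq k}(1+\epsilon_i)\lambda_i-s(k-\beta_k)
\geq\sum_j(\lt_j-s)\mu_j
\geq\sum_{j\leq k}\big(\min\{\lambda_j,s\}-s\big)+(\lt_{k+1}-s)\,\alpha_k .
\]
Cancel $sk$ and rearrange. The term $i=1$ vanishes because $\lambda_1=0$ and $\Pi^\bot x_1=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:clustering}}

\begin{proof}
The first inequality follows the argument of Boutsidis et al.~\cite{boutsidis}. If $\Psi$ has orthonormal columns, then $\mathcal F(\Psi,S)^{1/2}=\|(I-H_S)\Psi\Psi^\top\|_{\mathrm F}$. Exchanging $X$ and $U$ thus changes the square root of any cost by at most $g=\|XX^\top-UU^\top\|_{\mathrm F}=\sqrt{2\vartheta_K}$. By the optimality of the two partitions,
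\[
\mathcal F(X,S^\ast)^{1/2}\leq\mathcal F(X,\widetilde S^\ast)^{1/2}\leq\mathcal F(U,S^\ast)^{1/2}+g\leq\mathcal F(X,S^\ast)^{1/2}+2g .
\]

For the second inequality, note that $n\geq N/2>K$. Apply Theorem~\ref{thm:spaces} with $s=\lambda_K$ and with the constants defined by $\epsilon_k\lambda_k=x_k^\top\Lt x_k-\lambda_k$, which are nonnegative by~\eqref{eq:excess}. Using $\lt_{K+1}\geq\lambda_{K+1}$, and then~\eqref{eq:excess} with $\kappa_e\leq W_e+3w_e$, we obtain
\[
\delta_K\vartheta_K\leq\sum_{k=2}^K\big(\epsilon_k\lambda_k+\lambda_{K+1}\|\Pi^\bot x_k\|^2\big)
\leq\frac14\sum_{k=2}^K\sum_{e\in F}(W_e+3w_e+2\lambda_{K+1})\,(b_e^\top x_k)^2 .
\]
Take expectations, using $\Pr(e\in F)\leq\sigma w_e/W_e$ and $\sum_ew_e(b_e^\top x_k)^2=\lambda_k$.
\end{proof}

\end{document}
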